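\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\kl}{\mathrm{kl}}

\title{On the Value of the Adversarial Single-Class Classification Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adversarial single-class classification a learner must keep its false alarm rate on a target distribution $P$ below a tolerance, while rejecting an intruder whose distribution is known only to have divergence at least $\Lambda$ from $P$. El-Yaniv and Nisenson reduced the version of this game with one test observation to a linear program. They left open both an explicit solution and the case of several observations. For one observation and any separable Bregman divergence, we obtain the exact value and an optimal strategy from a greedy pairing of events. For any convex divergence we give two-sided bounds in closed form. For the KL-divergence these show that the learner starts to beat coin flipping within one bit of the entropy of $P$. We then consider any number of observations and determine, up to absolute constant factors, the smallest KL gap that can be detected. The formula holds for every finite target distribution and every pair of error tolerances up to $1/4$.
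\end{abstract}

\section{Introduction}

A \emph{single-class classifier} is built from information about one target distribution, and should raise an alarm when the data come from any other source. In authentication and intrusion detection that source is chosen by an opponent. El-Yaniv and Nisenson (2006, 2010) therefore modeled single-class classification (SCC) as a zero-sum game. The adversary sees the classifier and then picks any distribution whose divergence from the target $P$ is at least $\Lambda$.

Their central result (2010, Theorem~23) concerns a single test observation. It expresses the value of the game as the optimum of a linear program, which can have quadratically many constraints in the number of events. Three questions remained. They found no explicit expression or bounds for the value. They had no criterion, short of solving the program, for when the learner can do better than rejecting at random. Finally, they did not analyze the repeated game, in which the learner sees $n$ observations from the same source.

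This paper addresses all three. Theorem~\ref{thm:hinge} bounds the single-shot value from both sides by a closed-form expression, for every continuous convex divergence. Theorem~\ref{thm:exact} gives the exact value for separable Bregman divergences, which include the KL-divergence and the squared Euclidean distance. One pass over the events decides whether the game is trivial, and solves it when the tolerance is small.

Our main result, Theorem~\ref{thm:main}, treats the KL-divergence for every $n$. When both error rates must be at most $e^{-B}\le 1/4$, it says that the smallest detectable gap is, up to absolute constants,
\[
\min_{0<t\le 1/n}\Big\{\sum_i p_i\ln\Big(1+\frac{t}{p_i}\Big)+\frac{B}{n^2t}\Big\}
+\frac Bn\ln\Big(1+\frac{B}{n\min_i p_i}\Big),
\]
truncated at the largest possible divergence, $\ln(1/\min_ip_i)$. The theorem also covers unequal error rates, which turn out to enter the formula in different ways.

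The statements and the shorter proofs are in the body of the paper. Two longer calculations are in the appendix.

\section{Problem Formulation}

Let $\Omega=\{1,\dots,N\}$ with $N\ge2$. The target $P$ is known to both players, and $0<p_1\le\dots\le p_N$. The learner chooses a \emph{rejection function} $r:\Omega^n\to[0,1]$. Its \emph{rejection rate} $\rho(r,Q)$ is the expectation of $r$ on $n$ independent draws from $Q$. Given a tolerance $0<\delta<1$, we call $r$ \emph{valid} if $\rho(r,P)\le\delta$. The adversary chooses from
\[
\cQ_\Lambda=\{Q: D_P(Q)\ge\Lambda\},
\]
where $D_P$ is a continuous convex function on the probability simplex. We say that $r$ \emph{guarantees} $z$ if $\rho(r,Q)\ge z$ for all $Q\in\cQ_\Lambda$. For $n=1$, the \emph{value} $V$ is the largest $z$ guaranteed by a valid $r$, so the optimal type II error is $1-V$. The constant function $r\equiv\delta$ shows that $V\ge\delta$.

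We write $D(Q\|P)=\sum_iq_i\ln(q_i/p_i)$ for the KL-divergence, $H(P)$ for the entropy in nats, $e_i$ for the point mass at $i$, and $x_+=\max\{x,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

\section{Related Work}

For the single-shot game, the best result we know of is the linear program of El-Yaniv and Nisenson (2010). It rests on their Theorem~19, by which an optimal adversary needs at most two events. This is an instance of the edge property of reverse convex programs (Hillestad and Jacobsen, 1980), and Lemma~\ref{lem:edge} below only restates it in a convenient form. Our pairing procedure is a multiplicative version of the northwest corner rule, whose optimality for transportation problems under a Monge condition is due to Hoffman (1963). Our contribution is to show that the SCC game has such a structure and to derive its value from it.

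The repeated game is an identity testing problem. Hoeffding (1965) found the optimal error exponents for a fixed alphabet as $n\to\infty$. For finite $n$ and separation in total variation, Paninski (2008) treated the uniform target. Valiant and Valiant (2017) and Balakrishnan and Wasserman (2019) obtained rates that depend on the target. Such rates are also known for other norms (Chhor and Carpentier, 2020; Kotekal, Chhor and Gao, 2024). These works fix the error rates. Diakonikolas, Gouleakis, Peebles and Price (2018) found the dependence on a small common error rate for the worst target. Kim (2026) allowed two different error rates for the uniform target in total variation. The resulting rate is symmetric in the two errors, and Kim proposes the study of problems where it is not.

For KL separation, Daskalakis, Kamath and Wright (2018) showed that no finite sample size suffices for the worst target. They noted that order $\sqrt N$ observations suffice for the uniform one, and posed an instance-by-instance analysis as an open question (their Section~1.2). Theorem~\ref{thm:main} provides this analysis, up to a constant factor in the separation. To our knowledge no such characterization was available, even for constant error rates.

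Several of our tools are borrowed. Combining a test for the rare events with a chi-square type test follows Valiant and Valiant (2017) and Daskalakis et al.\ (2018). Fitting a likelihood ratio on one part of the sample and evaluating it on another is the device of Wasserman, Ramdas and Balakrishnan (2020). Gerber, Han and Polyanskiy (2023) used sample splitting to obtain high-confidence rates. Our lower bound uses the second moment method for mixtures (Ingster and Suslina, 2003), together with the two directed information inequalities of Kim (2026).

\section{An Informal Look: Forging the Target}

This section is intuition only. Think of the adversary as a forger who must assemble a copy of $P$ from pieces, each of which is far from $P$. If $P$ is a mixture of such pieces, then one observation from a randomly chosen piece is distributed exactly as $P$, and the learner is helpless. The most economical pieces combine one rare event, which supplies the divergence, with as much of one common event as the constraint permits. The learner profits from whatever part of $P$ is left when the rare events run out.

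With $n$ observations the forger must also avoid suspicious repetitions. He can still gather the mass of very rare events into random lumps, provided these are small enough. At resolution $t$ this earns him a divergence of order $\sum_ip_i\ln(1+t/p_i)$. He can also exploit each error tolerance. If the learner must almost never raise a false alarm, he can first shift extra mass onto the rare events. If the learner must almost never miss, he can put mass on the rarest event and hope that it does not show up.

\section{The Single-Shot Game: Bounds, Strategies and Value}
\label{sec:single}

Throughout this section $n=1$. Put $d_i=D_P(e_i)$. We assume that $d_1\ge\dots\ge d_N$, as holds for the divergences of El-Yaniv and Nisenson, and consider the nondegenerate range $d_N<\Lambda<d_1$. Let $\cL$, $\cM$ and $\cH$ be the sets of events with $d_i>\Lambda$, $d_i=\Lambda$ and $d_i<\Lambda$, respectively.

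For $l\in\cL$ and $h\in\cH$, convexity gives a unique $a_{lh}>0$ such that
\[
Q_{lh}=\frac{e_l+a_{lh}e_h}{1+a_{lh}}\qquad\text{satisfies}\qquad D_P(Q_{lh})=\Lambda .
\]
Any larger weight on $e_h$ gives divergence less than $\Lambda$. Convexity also gives $D_P(Q)\le\E_Qd$ for all $Q$.

\subsection{Convex Divergences}

\begin{lemma}\label{lem:edge}
Suppose that $r(i)\ge z$ for all $i\in\cL\cup\cM$, and that $r(l)-z\ge a_{lh}(z-r(h))$ for all $l\in\cL$ and $h\in\cH$. Then $r$ guarantees $z$.
\end{lemma}
\begin{proof}
Suppose that $Q\in\cQ_\Lambda$ has $\rho(r,Q)<z$. The distributions with the same rejection rate form a polytope whose vertices have at most two events in their support. Since $D_P$ attains its maximum at a vertex, we may take $Q$ to be a vertex. Its support contains an event $h$ with $r(h)<z$, so $h\in\cH$. As $\E_Qd\ge\Lambda$, it also contains some $l\in\cL$. Thus $Q=(e_l+ae_h)/(1+a)$ with $a\le a_{lh}$. Then $r(l)-z\ge a(z-r(h))$, which says that $\rho(r,Q)\ge z$, a contradiction.
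\end{proof}

Define
\begin{align*}
\kappa&=\max_{i,j,\;0\le q\le1}\big\{qd_i+(1-q)d_j-D_P(qe_i+(1-q)e_j)\big\},\\
W(\Lambda)&=\sup_{\tau<d_1}\frac{\Lambda-\tau}{Z_\tau},
\qquad\text{where}\quad
Z_\tau=\max\Big\{d_1-\tau,\ \frac1\delta\sum_ip_i(d_i-\tau)_+\Big\}.
\end{align*}

\begin{theorem}[Closed-Form Bounds]\label{thm:hinge}
We have $W(\Lambda)\le V\le W(\Lambda+\kappa)$. In particular, $V>\delta$ if $\Lambda>\E_Pd$, and $V=\delta$ if $\Lambda\le\E_Pd-\kappa$. For the KL-divergence, $\E_Pd=H(P)$ and $\kappa=\ln2$.
\end{theorem}
\begin{proof}
The function $r(i)=(d_i-\tau)_+/Z_\tau$ takes values in $[0,1]$ and is valid. For $Q\in\cQ_\Lambda$ it satisfies $\rho(r,Q)\ge(\E_Qd-\tau)/Z_\tau\ge(\Lambda-\tau)/Z_\tau$. This proves the lower bound.

Let $\Lambda'=\Lambda+\kappa$. If $\Lambda'>d_1$ then $W(\Lambda')=\infty$. Otherwise the polytope $\{Q:\E_Qd\ge\Lambda'\}$ is nonempty. Its vertices are supported on at most two events, and so belong to $\cQ_\Lambda$. An optimal $r$ therefore has rejection rate at least $V$ on the whole polytope. By linear programming duality there is a $y\ge0$ with $r(i)\ge V+y(d_i-\Lambda')$ for all $i$.

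If $y=0$ then $V\le\delta$, while letting $\tau\to-\infty$ gives $W(\Lambda')\ge\delta$. If $y>0$, take $\tau=\Lambda'-V/y<d_1$. Then $r(i)\ge y(d_i-\tau)_+$. Since $r$ is valid and $r(1)\le1$, we get $y\le1/Z_\tau$, and so $V=y(\Lambda'-\tau)\le W(\Lambda')$.

Next, $Z_\tau\ge(\E_Pd-\tau)/\delta$, with equality for all sufficiently negative $\tau$. Hence $W(x)>\delta$ exactly when $x>\E_Pd$. Finally, for the KL-divergence $d_i=\ln(1/p_i)$ and $\E_Qd-D(Q\|P)=H(Q)$, whose maximum on two events is $\ln 2$.
\end{proof}

Thus, for the KL-divergence, a hinge function of $\ln(1/p_i)$ is optimal up to a shift of one bit in $\Lambda$, whatever $P$, $N$ and $\delta$ are.

\subsection{Separable Bregman Divergences}

We now let $D_P(Q)=\sum_i[f(q_i)-f(p_i)-f'(p_i)(q_i-p_i)]$, where $f$ is continuous and strictly convex on $[0,1]$ and differentiable on $(0,1)$. Here $d_i+f'(p_i)$ does not depend on $i$, so the $d_i$ are ordered as assumed.

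\begin{lemma}\label{lem:monge}
The numbers $a_{lh}$ are nonincreasing in $l$ and in $h$. Moreover, if $l,l+1\in\cL$, then $a_{l+1,h}/a_{lh}$ is nondecreasing in $h$.
\end{lemma}
\begin{proof}
Let $\varphi(q)=f(0)+f(1)-f(q)-f(1-q)$, so that
\[
D_P(qe_l+(1-q)e_h)=qd_l+(1-q)d_h-\varphi(q).
\]
Let $g(a)=(1+a)\varphi(1/(1+a))$. As a perspective of the concave function $\varphi$, the function $g$ is concave. It is nonnegative on $[0,\infty)$ and hence nondecreasing, and $g(0)=0$. For $x,y>0$ let $a(x,y)$ be the solution of $x=ay+g(a)$. Then $a_{lh}=a(d_l-\Lambda,\Lambda-d_h)$.

The function $a(x,y)$ increases in $x$ and decreases in $y$, which gives the first claim. Also
\[
\frac{\partial\ln a}{\partial x}=\frac1{a(y+g'(a))}=\frac1{x-[g(a)-ag'(a)]}.
\]
The bracket is the intercept of the tangent to $g$ at $a$, and by concavity it is nondecreasing in $a$. So $\partial\ln a/\partial x$ is nonincreasing in $y$. Integrating over $x$ from $d_{l+1}-\Lambda$ to $d_l-\Lambda$ gives the second claim.
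\end{proof}

The \emph{pairing procedure} has a parameter $s\ge0$ and runs as follows.
\begin{enumerate}
\item Give event $1$ a stock of $p_1+s$, and every other event $i$ a stock of $p_i$. Set $l=1$ and $h=\min\cH$.
\item Remove $x$ from the stock of $l$ and $a_{lh}x$ from the stock of $h$, with $x\ge0$ as large as the two stocks allow.
\item If the stock of $h$ is empty, increase $h$ by one. Otherwise increase $l$ by one. Return to Step~2 unless $l\notin\cL$ or $h\notin\cH$.
\end{enumerate}
The visited pairs $(l,h)$ form a staircase of fewer than $N$ cells. Define
\[
m(s)=1+s-(\text{total stock left in }\cH).
\]

Call the run \emph{saturated} if it ends with $h\notin\cH$. In that case set $r_s\equiv1$ and $z_s=1$. Otherwise the last visited pair is $(\max\cL,k)$ for some $k\in\cH$. The equations $u_1=1$ and $u_l=a_{lh}v_h$, one for each visited pair, then determine $u_l$ for all $l\in\cL$ and $v_h$ for all $h\in\cH$ with $h\le k$. Set
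\[
z_s=\frac{v_k}{1+v_k},\qquad
r_s(i)=\frac1{1+v_k}\times
\begin{cases}
v_k+u_i& i\in\cL,\\
v_k& i\in\cM,\\
v_k-v_i& i\in\cH,\ i\le k,\\
0& i>k.
\end{cases}
\]
In both cases let $\delta_s=\rho(r_s,P)$.

\begin{lemma}\label{lem:dual}
If a rejection function $r$ guarantees $z$, then for every $s\ge0$,
\begin{equation}\label{eq:dual}
z\,m(s)\le\rho(r,P)+s .
\end{equation}
The function $r_s$ takes values in $[0,1]$, guarantees $z_s$, and satisfies $z_sm(s)=\delta_s+s$.
\end{lemma}
\begin{proof}
Let $\nu$ be the vector $P+se_1$ minus the stock left in $\cH$. It has total mass $m(s)$. It is a nonnegative combination of the visited $Q_{lh}$ and of point masses on $\cL\cup\cM$, all of which lie in $\cQ_\Lambda$. Hence
\[
z\,m(s)\le\sum_i\nu_ir(i)\le\rho(r,P)+s .
\]

The claims about $r_s$ are immediate for a saturated run, so consider an unsaturated one. Following the staircase and using the first part of Lemma~\ref{lem:monge}, we see that $u_l$ is nonincreasing and $v_h$ is nondecreasing. Thus $0\le r_s\le r_s(1)=1$.

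For $h\le k$ put $b_{lh}=a_{lh}v_h/u_l$, which equals $1$ on the staircase. Suppose the staircase passes from row $l$ to row $l+1$ in column $j$. By Lemma~\ref{lem:monge}, the ratio $b_{l+1,h}/b_{lh}$ is at least $1$ for $h\ge j$ and at most $1$ for $h\le j$. So each column of $b$ is nondecreasing until it meets the staircase and nonincreasing afterwards. Therefore $u_l\ge a_{lh}v_h$ for all $l$ and all $h\le k$. For $h>k$ we have $u_l\ge a_{lk}v_k\ge a_{lh}v_k$. By Lemma~\ref{lem:edge}, $r_s$ guarantees $z_s$.

No stock is left in $\cL$, so $\nu$ is composed only of visited $Q_{lh}$ and point masses on $\cM$. Each of these has rejection rate exactly $z_s$ under $r_s$. The stock left in $\cH$ lies on events $h\ge k$, where $r_s$ vanishes, and $r_s(1)=1$. Both inequalities in the last display are therefore equalities for $r_s$.
\end{proof}

\begin{theorem}[Exact Solution]\label{thm:exact}
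For a separable Bregman divergence,
\[
V=\min_{s\ge0}\frac{\delta+s}{m(s)} .
\]
If $\delta\le\delta_0$, then $V=\delta/m(0)$ and $(\delta/\delta_0)r_0$ is optimal. If $\delta>\delta_0$, a mixture of two of the functions $r_s$ is optimal. For every $0<\delta<1$, we have $V>\delta$ if and only if $m(0)<1$.
\end{theorem}
\begin{proof}
By (\ref{eq:dual}), $V\le(\delta+s)/m(s)$ for every $s$. If $\delta\le\delta_0$, the function $(\delta/\delta_0)r_0$ is valid and guarantees $\delta z_0/\delta_0=\delta/m(0)$.

Let $\delta>\delta_0$. There are finitely many staircases, and hence finitely many pairs $(r_s,z_s)$. Lemma~\ref{lem:dual} gives $m(s)=\min_{s'}(\delta_{s'}+s)/z_{s'}$, so $m$ is continuous and increasing. For $s\ge\sum_{h\in\cH}p_h/a_{1h}$ the run is saturated and $\delta_s=1$. The sets $\{s:\delta_s<\delta\}$ and $\{s:\delta_s\ge\delta\}$ are thus nonempty and cover $[0,\infty)$, so their closures share a point $s^*$.

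From each set choose a sequence tending to $s^*$ along which $(r_s,z_s)$ is constant. By continuity, both of the resulting pairs satisfy (\ref{eq:dual}) with equality at $s^*$. The mixture of the two functions that has false alarm rate $\delta$ therefore guarantees $(\delta+s^*)/m(s^*)$.

If $m(0)=1$, then $V\le\delta$. If $m(0)<1$, then $z_0>\delta_0$, and mixing $r_0$ with the constant $0$ or the constant $1$ gives $V>\delta$.
\end{proof}

\begin{remark}
Given the sorted $P$, one run takes $O(N)$ operations and uses fewer than $N$ of the coefficients $a_{lh}$. When $\delta>\delta_0$ one can bisect on $s$. Indeed, if $s<s'$ and $\delta_s<\delta\le\delta_{s'}$, the mixture of $r_s$ and $r_{s'}$ with false alarm rate $\delta$ guarantees at least $(\delta+s)/m(s')\ge V(\delta+s)/(\delta+s')$.
\end{remark}

\begin{example}
Let $P$ have sixteen events of probability $0.05$ and one of probability $0.2$, and measure the KL-divergence in bits. El-Yaniv and Nisenson (2010, Example~5) observed numerically that $V=\delta$ at $\Lambda=3$ and at $\Lambda=3.2$, for every $\delta$ they tried. Here all the $a_{lh}$ equal one number $a$, and $m(0)=\min\{1,\,0.8(1+a)\}$. The value $a=1/4$ corresponds to $\Lambda=0.8\log_216=3.2$. So $3.2$ is the exact threshold, for every $\delta$. Above it, $V=\delta/(0.8(1+a))$ for $\delta\le0.8$.
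\end{example}

\section{The Repeated Game}
\label{sec:repeated}

From now on $n\ge1$ is arbitrary and $D_P(Q)=D(Q\|P)$.

\subsection{Definitions and Main Result}

\begin{definition}[Critical Gap]
The \emph{critical gap} $\Lambda_n=\Lambda_n(P,\delta,\beta)$ is the infimum of those $\Lambda>0$ for which some valid rejection function on $\Omega^n$ guarantees $1-\beta$.
\end{definition}

Put
\[
A=\ln\frac1\delta,\qquad B=\ln\frac1\beta,\qquad J=A+B,\qquad
\ell=\ln\frac1{p_1},\qquad \Sigma=\frac Bn\ln\Big(1+\frac B{np_1}\Big).
\]
The set $\cQ_\Lambda$ is empty for $\Lambda>\ell$, so $\Lambda_n\le\ell$. For $t,x>0$ let $w_t(i)=\ln(1+t/p_i)$ and
\begin{equation}\label{eq:R}
R_t(x)=\max_{\tilde P:\;D(\tilde P\|P)\le x}\E_{\tilde P}w_t
=\inf_{\theta>0}\frac1\theta\Big(x+\ln\sum_ip_i\Big(1+\frac t{p_i}\Big)^\theta\Big).
\end{equation}
The equality is the standard consequence of Lagrange duality and the Gibbs variational principle. The function $R_t$ is nonnegative and concave, so $R_t(yx)\le yR_t(x)$ for $y\ge1$.

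\begin{theorem}[Critical Gap of the Repeated Game]\label{thm:main}
There are absolute constants $c,C>0$ such that for all $P$, all $n\ge1$ and all $\delta,\beta\in(0,1/4]$,
\[
c\min\{\ell,\Gamma\}\le\Lambda_n\le C\min\{\ell,\Gamma\},
\qquad\text{where}\quad
\Gamma=\min_{0<t\le1/n}\Big\{R_t\Big(\frac An\Big)+\frac J{n^2t}\Big\}+\Sigma .
\]
\end{theorem}

Since $B\ge1$, for $t\le1/n$ we have $\max_iw_t(i)\le n\Sigma/B$. Take $\theta=1/\max_iw_t(i)$ in (\ref{eq:R}) and use $e^u\le1+2u$ on $[0,1]$. This gives
\begin{equation}\label{eq:Rsimple}
\E_Pw_t\le R_t(A/n)\le2\E_Pw_t+(A/B)\Sigma .
\end{equation}
So when $A\le B$ we may replace $R_t(A/n)$ by $\E_Pw_t$, which yields the formula in the introduction.

The proof uses some elementary facts. Let $\psi(x)=x\ln x-x+1\ge0$, so that $D(Q\|P)=\sum_ip_i\psi(q_i/p_i)$. Then
\begin{equation}\label{eq:psi}
\begin{aligned}
\psi(1+x)&\le\min\{x^2,\ 2|x|\ln(1+|x|)\}&&(x\ge-1),\\
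\psi(1+x)&\ge\tfrac x2\ln(1+x)&&(x\ge0).
\end{aligned}
\end{equation}
For $x\ge0$ and $0\le y\le1$ we have $\ln(1+x)\ge x/(1+x)\ge\frac12\min\{1,x\}$ and $\ln(1+yx)\ge y\ln(1+x)$. We also use the Chernoff bound in the following form. A sum of independent $[0,b]$-valued variables with total mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/(8b)}$. The same holds for a $\Poi(\mu)$ variable, with $b=1$.

\subsection{The Learner's Strategy}

Let $\epsilon_0$ be the absolute constant of Lemma~\ref{lem:bet} below. The strategy is as follows.
\begin{enumerate}
\item Let $t$ attain the minimum in $\Gamma$, and put $R=R_t(A/n)$.
\item Reject if the average of $w_t$ over the $n$ observations exceeds $2R$.
\item Otherwise draw $n_1,n_2$ independently from $\Poi(n/4)$, and accept if $n_1+n_2>n$.
\item Let $X_i$ count event $i$ among the first $n_1$ observations, and let $Y_i$ count it among the next $n_2$. Put
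\[
\lambda_i=\frac{np_i}4,\qquad \eta_i=\frac{\epsilon_0t}{p_i+t},\qquad
g_i=\eta_i(X_i-\lambda_i),\qquad T_i=(1+g_i)^{Y_i}e^{-\lambda_ig_i}.
\]
Reject if $\prod_iT_i\ge\delta^{-2}$, and accept otherwise.
\end{enumerate}
In Step~4 the learner bets that deviations seen in the first part of the sample will recur in the second. The next lemma, proved in the appendix, controls the return on a single bet at every scale of deviation.

\begin{lemma}\label{lem:bet}
There are absolute constants $0<\epsilon_0\le1/2$ and $C_0$ with the following property. Let $\lambda,\eta>0$ satisfy $\eta\le\epsilon_0$ and $\eta\lambda\le\epsilon_0$. Let $X,Y$ be independent $\Poi(\mu)$ variables, where $\mu\ge0$. Put $g=\eta(X-\lambda)$, $T=(1+g)^Ye^{-\lambda g}$ and $\xi=\mu-\lambda$. Then for all $0<\gamma\le1$,
\[
\ln\E T^{-\gamma}\le C_0\gamma\eta^2\lambda^2-\frac{|\xi|}{128}\min\{1,\ \gamma\ln(1+\eta|\xi|)\}.
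\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $n<12B$ then $\Sigma\ge\ell/144$, and the bound $\Lambda_n\le\ell$ suffices. So let $n\ge12B$.

For the analysis, extend the sample to an infinite i.i.d.\ sequence, so that the counts are always defined. Under $Q$ they are all independent, and $X_i,Y_i\sim\Poi(nq_i/4)$. Markov's inequality applied to $2^{n_1+n_2}$ shows that $n_1+n_2>n$ has probability at most $e^{n/2}2^{-n}\le e^{-n/6}\le\beta^2$.

\emph{Validity.} We have $2R\ge R_t(2A/n)$. By (\ref{eq:R}) and the exponential Markov inequality, Step~2 rejects under $P$ with probability at most $\delta^2$. Under $P$ we also have $\E[T_i\mid X_i]=1$, so Step~4 rejects with probability at most $\delta^2$. The total is at most $\delta$.

\emph{Power.} Fix $Q$, and put $\Delta_i=|q_i-p_i|$, $K=J+n^2tR$ and $\gamma=B/K\le1$. Note that $\Gamma=K/(n^2t)+\Sigma$. Define
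\[
\Psi=\sum_i\frac{n\Delta_i}4\min\Big\{1,\ \gamma\ln\Big(1+\frac{\eta_in\Delta_i}4\Big)\Big\}.
\]
Suppose first that $\E_Qw_t>4R+16\Sigma$. Since $0\le w_t\le n\Sigma/B$, the Chernoff bound shows that Step~2 fails to reject with probability at most $\beta^2$.

Suppose next that $\Psi>C_1B$, where $C_1=128(C_0+4)$. Lemma~\ref{lem:bet} applies to each $T_i$ because $nt\le1$. Moreover,
\[
\sum_i\eta_i^2\lambda_i^2\le n^2t\sum_i\frac{p_it}{p_i+t}\le n^2t\,\E_Pw_t\le K .
\]
Markov's inequality applied to $\prod_iT_i^{-\gamma}$ gives
\[
\Pr\Big\{\prod_iT_i<\delta^{-2}\Big\}\le\exp\Big(2\gamma A+C_0\gamma K-\frac\Psi{128}\Big)\le\beta^2 .
\]
In either case the learner accepts with probability at most $2\beta^2\le\beta$.

It remains to show that if $\E_Qw_t\le4R+16\Sigma$ and $\Psi\le C_1B$, then $D(Q\|P)\le C\Gamma$. By (\ref{eq:psi}), $D(Q\|P)\le2\sum_i\Delta_i\ln(1+\Delta_i/p_i)$. Let $I$ be the set of events at which the minimum in $\Psi$ equals $1$. Then $\sum_{i\in I}\Delta_i\le4C_1B/n$, and hence
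\[
\sum_{i\in I}\Delta_i\ln\Big(1+\frac{\Delta_i}{p_i}\Big)
\le\frac{4C_1B}n\ln\Big(1+\frac{4C_1B}{np_1}\Big)\le16C_1^2\Sigma .
\]
For $i\notin I$ we use
\[
\ln\Big(1+\frac{\Delta_i}{p_i}\Big)\le w_t(i)+\ln\Big(1+\frac{\Delta_i}{p_i+t}\Big)
\le w_t(i)+\frac4{\epsilon_0nt}\ln\Big(1+\frac{\eta_in\Delta_i}4\Big).
\]
Multiplying by $\Delta_i$ and summing gives
\[
\sum_{i\notin I}\Delta_i\ln\Big(1+\frac{\Delta_i}{p_i}\Big)
\le\E_Qw_t+\E_Pw_t+\frac{16\Psi}{\epsilon_0\gamma n^2t}
\le5R+16\Sigma+\frac{16C_1}{\epsilon_0}\cdot\frac K{n^2t}\le C\Gamma .\qedhere
\]
\end{proof}

\subsection{The Adversary's Strategies}

The following is a form of Theorem~2.1 of Kim (2026).

\begin{lemma}\label{lem:info}
Let $\delta,\beta\le1/4$. Suppose a test rejects with probability at most $\delta$ under a law $\bP$, and with probability at least $1-2\beta$ under a law $\bM$. Then $D(\bM\|\bP)\ge A/12$ and $D(\bP\|\bM)\ge B/12$.
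\end{lemma}
\begin{proof}
Write $\kl$ for the divergence between Bernoulli laws. By data processing, the two divergences are at least $\kl(\frac12\|\delta)$ and $\kl(\frac34\|2\beta)$, respectively. Differentiation shows that $\kl(\frac12\|\delta)-A/12$ and $\kl(\frac34\|2\beta)-B/12$ are decreasing in $\delta$ and $\beta$ on $(0,1/4]$. Both are positive at $1/4$.
\end{proof}

We first consider attacks that use one fixed distribution.

\begin{lemma}\label{lem:simple}
$\Lambda_n\ge c\min\{\ell,\ J/n+\Sigma\}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:info}, if $nD(Q\|P)<A/12$ or $nD(P\|Q)<B/12$, then $\Lambda_n\ge D(Q\|P)$.

By continuity, some $Q$ has $D(Q\|P)=\min\{\ell,A/(13n)\}$. This accounts for the term $A/n$.

Next let $y=\min\{1/2,B/(25n)\}$ and $Q=(1-y)P+ye_1$. Then $D(P\|Q)\le-\ln(1-y)\le2y<B/(12n)$. Since $q_1-p_1\ge y/2$, inequality (\ref{eq:psi}) gives
\[
D(Q\|P)\ge\frac y4\ln\Big(1+\frac y{2p_1}\Big)\ge c\min\{\ell,\Sigma\}.
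\]

The term $B/n$ remains. If $p_1\le B/n$ it is at most $2\Sigma$. Otherwise obtain $Q$ from $P$ by moving mass $y=\frac1{10}\sqrt{p_1B/n}\le p_1/10$ from event $2$ to event $1$. Then $D(P\|Q)\le y^2/q_1+y^2/q_2\le3y^2/p_1<B/(12n)$, while $D(Q\|P)\ge y^2/(4p_1)=B/(400n)$.
\end{proof}

The remaining attack tilts $P$ toward its rare events and then perturbs every coordinate at random. It is analyzed in the appendix. Put $\epsilon=1/2000$, $C_2=2^{16}$ and $\alpha(t)=\sum_i\min\{p_i,t\}$.

\begin{lemma}\label{lem:random}
Let $0<t\le\epsilon/n$ satisfy $n^2t\,\alpha(t)\le\epsilon J$. Let $G=R_t(\epsilon A/n)$ if $A\ge B$, and let $G=\E_Pw_t$ if $A<B$. If $n\ge C_2B$ and $G\ge C_2J/n$, then $\Lambda_n\ge G/2560$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If $n<C_2B$ then $\Sigma\ge\ell/C_2^2$, and Lemma~\ref{lem:simple} suffices. Otherwise take the largest $t\le\epsilon/n$ with $n^2t\,\alpha(t)\le\epsilon J$, and let $G$ be as in Lemma~\ref{lem:random}.

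One of the two constraints on $t$ is tight, and $\alpha(t)\le2\E_Pw_t\le2G$. Hence $J/(n^2t)\le(J/n+2G)/\epsilon$. If $A\ge B$ then $R_t(A/n)\le G/\epsilon$ by concavity. If $A<B$ then $R_t(A/n)\le2G+\Sigma$ by (\ref{eq:Rsimple}). In both cases
\[
\Gamma\le C(G+J/n+\Sigma).
\]
If $G<C_2J/n$, the result follows from Lemma~\ref{lem:simple}. Otherwise it follows from Lemmas~\ref{lem:simple} and~\ref{lem:random} together.
\end{proof}

\subsection{Examples}

\begin{example}[Uniform Target]
Here $R_t(A/n)=\ln(1+Nt)$. Since $\min_{x>0}\{\ln(1+x)+y/x\}\asymp\ln(1+\sqrt y)$, we obtain
\[
\Lambda_n\asymp\min\Big\{\ln N,\ \ln\Big(1+\frac{\sqrt{NJ}}n\Big)+\frac Jn+\frac Bn\ln\Big(1+\frac{BN}n\Big)\Big\}.
\]
This includes the range $n<\sqrt N$, where the gap grows like $\ln(N/n^2)$ for fixed error rates.
\end{example}

\begin{example}[Asymmetry of the Two Errors]
Let $n\ge J^4$, and let $P$ have $n$ events of probability $n^{-2}$ and one of probability $1-1/n$. The largest mass that a distribution within divergence $A/n$ of $P$ can put on the rare events is of order $A/(n\ln(1+A))$. On these events $w_t\asymp\ln n$ for $n^{-3/2}\le t\le1/n$. A smaller $t$ does not help, since then $J/(n^2t)\ge J/\sqrt n$. Therefore
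\[
\Lambda_n\asymp\frac{\ln n}n\Big(\frac A{\ln(1+A)}+B\Big).
\]
So exchanging $\delta$ and $\beta$ can change the critical gap by an unbounded factor. The example also shows that $R_t(A/n)$ cannot in general be replaced by either of the bounds in (\ref{eq:Rsimple}).
\end{example}

\section{Concluding Remarks}

For one observation, we have replaced the linear program of the constrained SCC game by an explicit pairing of events, and located the onset of useful classification within one bit of the entropy. For any number of observations, we have found the order of the critical KL gap as a function of the target and of both error tolerances.

The exact solution is proved for separable Bregman divergences, and for other convex divergences we have only Theorem~\ref{thm:hinge}. The constants in Theorem~\ref{thm:main} have not been optimized, and sharp constants would be of interest. All of our results assume that $P$ is known. Since the critical gap depends on the smallest probabilities of $P$, a natural next question is how much of it can be attained when $P$ must be learned from a training sample.

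\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Balakrishnan, S., and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: Sharp local minimax rates. \emph{Annals of Statistics}, 47(4), 1893--1927.
\item Chhor, J., and Carpentier, A. (2020). Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials. arXiv:2012.13766.
\item Daskalakis, C., Kamath, G., and Wright, J. (2018). Which distribution distances are sublinearly testable? In \emph{SODA}. arXiv:1708.00002.
\item Diakonikolas, I., Gouleakis, T., Peebles, J., and Price, E. (2018). Sample-optimal identity testing with high probability. In \emph{ICALP}.
\item El-Yaniv, R., and Nisenson, M. (2006). Optimal single-class classification strategies. In \emph{NIPS 19}.
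\item El-Yaniv, R., and Nisenson, M. (2010). On the foundations of adversarial single-class classification. arXiv:1010.4466.
\item Gerber, P. R., Han, Y., and Polyanskiy, Y. (2023). Minimax optimal testing by classification. In \emph{COLT}.
\item Hillestad, R. J., and Jacobsen, S. E. (1980). Linear programs with an additional reverse convex constraint. \emph{Applied Mathematics and Optimization}, 6, 257--269.
\item Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Annals of Mathematical Statistics}, 36(2), 369--401.
\item Hoffman, A. J. (1963). On simple linear programming problems. In \emph{Convexity}, Proceedings of Symposia in Pure Mathematics 7, 317--327.
\item Ingster, Y. I., and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kim, I. (2026). High-confidence minimax testing with prescribed errors. arXiv:2606.31593.
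\item Kotekal, S., Chhor, J., and Gao, C. (2024). Locally sharp goodness-of-fit testing in sup norm for high-dimensional counts. arXiv:2409.08871.
\item Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory}, 54(10), 4750--4755.
\item Valiant, G., and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. \emph{SIAM Journal on Computing}, 46(1), 429--455.
\item Wasserman, L., Ramdas, A., and Balakrishnan, S. (2020). Universal inference. \emph{Proceedings of the National Academy of Sciences}, 117(29), 16880--16890.
\end{list}

\appendix
\section{Section~\ref{sec:repeated} Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
If $\mu=0$ then $\ln T^{-\gamma}=-\gamma\eta\lambda^2$ and the claim holds, so let $\mu>0$. We always have $g\ge-\epsilon_0\ge-1/2$. Averaging over $Y$ gives $\E T^{-\gamma}=\E e^{\Phi_\gamma}$, where
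\[
\Phi_\gamma=\gamma\lambda g+\mu\big((1+g)^{-\gamma}-1\big).
\]
Put $b=\eta\mu$. We consider two cases.

\emph{Case 1: $b\le1/128$.} We first treat $\gamma=1$, for which $\Phi_1=-\xi g+\mu g^2/(1+g)$. Let $\phi(x)=\min\{x^2,|x|\}$. Then $g^2/(1+g)\le2\phi(g)$, and $\phi(x+y)\le4\phi(x)+4\phi(y)$ for all $x,y$. Write $g=\eta\xi+\eta\bar X$ with $\bar X=X-\mu$. We obtain
\[
\Phi_1\le-(1-8b)\eta\xi^2-\eta\xi\bar X+8U,\qquad
U=\mu\phi(\eta\bar X)=\min\{b^2\bar X^2/\mu,\ b|\bar X|\}.
\]
Since $|\eta\xi|\le1/2$,
\[
\ln\E e^{-2\eta\xi\bar X}=\mu(e^{-2\eta\xi}-1+2\eta\xi)\le4b\eta\xi^2 .
\]
Next, $\E U\le b^2$ and $U\le bZ$, where $Z=\min\{\bar X^2/\mu,|\bar X|\}$. The Poisson tail bound $\Pr\{|\bar X|\ge y\}\le2e^{-y^2/(2\mu+2y)}$ gives $\Pr\{Z\ge x\}\le2e^{-x/4}$. Using $e^u\le1+u+u^2e^u$ for $u\ge0$, we get
\[
\E e^{16U}\le1+16b^2+256b^2\,\E[Z^2e^{Z/8}]\le1+C_0b^2
\]
for an absolute constant $C_0$ that does not depend on $\epsilon_0$. Apply the Cauchy--Schwarz inequality, and then $b^2\le2\eta^2\lambda^2+2\epsilon_0\eta\xi^2$. For $\epsilon_0\le1/(4C_0)$ this yields
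\[
\ln\E T^{-1}\le-(1-10b)\eta\xi^2+\tfrac12C_0b^2\le C_0\eta^2\lambda^2-\tfrac12\eta\xi^2 .
\]
By Jensen's inequality $\ln\E T^{-\gamma}\le\gamma\ln\E T^{-1}$. The claim follows because $\eta\xi^2\ge|\xi|\ln(1+\eta|\xi|)$.

\emph{Case 2: $b>1/128$.} Take $\epsilon_0\le2^{-17}$. Then $\mu\ge32$ and $\lambda\le\mu/4$. Put $\omega=\min\{1,\gamma\ln(1+b)\}$, so that $\omega\ge\gamma/129$.

We always have $\gamma\lambda g\le\gamma\epsilon_0X$ and $(1+g)^{-\gamma}-1\le2\gamma\epsilon_0$. On the event $F=\{X\ge\mu/2\}$ we have $g\ge b/4$, and so $(1+g)^{-\gamma}-1\le e^{-\omega/4}-1\le-\omega/32$. Hence
\[
\Phi_\gamma\le2\gamma\epsilon_0\mu+\gamma\epsilon_0X-\frac{\mu\omega}{32}\mathbb I_F .
\]
Now $\ln\E e^{2\gamma\epsilon_0X}\le4\gamma\epsilon_0\mu$. By Jensen's inequality and the Chernoff bound,
\[
\E e^{-\mu\omega\mathbb I_F/16}\le\big(e^{-\mu/16}+e^{-\mu/8}\big)^\omega\le e^{-\mu\omega/32}.
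\]
The Cauchy--Schwarz inequality gives $\ln\E T^{-\gamma}\le4\gamma\epsilon_0\mu-\mu\omega/64\le-\mu\omega/128$. Since $0<\xi\le\mu$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
We construct a random distribution $Q$ that is far from $P$ with high probability, and then show that the learner cannot reject it reliably.

\emph{Step 1: tilting.} Put $x=\epsilon A/n$, so that $x\le G/2048$. If $A\ge B$ let $\tilde P$ attain $R_t(x)$, and otherwise let $\tilde P=P$. In both cases $G=\E_{\tilde P}w_t$. Let $\bar p_i=\max\{p_i,\tilde p_i\}$ and $\bar S=\sum_i\bar p_i\in[1,2]$. Then
\begin{equation}\label{eq:tilt}
\sum_ip_i\psi(\bar p_i/p_i)\le D(\tilde P\|P)\le x,\qquad 2(\bar S-1)^2\le x,
\end{equation}
where the second bound is Pinsker's inequality.

If $\bar p_i\le e^2p_i$, then $\min\{\bar p_i,t\}\le e^2\min\{p_i,t\}$ and $w_t(i)\le e^2\ln(1+t/\bar p_i)$. If $\bar p_i>e^2p_i$, then $p_i\psi(\bar p_i/p_i)\ge\frac12\bar p_i\ln(\bar p_i/p_i)\ge\bar p_i$, and we use $w_t(i)\le\ln(1+t/\bar p_i)+\ln(\bar p_i/p_i)$. Let $\bar G=\sum_i\bar p_i\ln(1+t/\bar p_i)$. Summing over $i$ gives
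\begin{equation}\label{eq:compare}
\sum_i\min\{\bar p_i,t\}\le e^2\alpha(t)+x,\qquad G\le\sum_i\bar p_iw_t(i)\le e^2\bar G+2x .
\end{equation}
In particular $\bar G\ge G/16$.

\emph{Step 2: random perturbation.} Let $\sigma_i=\sqrt{t/\bar p_i}$, and draw independently
\[
\zeta_i=\begin{cases}
\sigma_i&\text{with probability }1/(4\max\{1,\sigma_i\}),\\
-\min\{1,\sigma_i\}&\text{with probability }1/4,\\
0&\text{otherwise.}
\end{cases}
\]
Then $\E\zeta_i=0$, $|\zeta_i|\le\sigma_i$, $\E\zeta_i^2\le\frac12\sigma_i\min\{1,\sigma_i\}$ and $\Pr\{\zeta_i=0\}\ge1/2$. Put $S=\sum_i\bar p_i(1+\zeta_i)$. When $S>0$, let $q_i=\bar p_i(1+\zeta_i)/S$. A direct calculation gives
\begin{equation}\label{eq:norm}
S\,D(Q\|P)+\psi(S)=\sum_ip_i\psi\big(\bar p_i(1+\zeta_i)/p_i\big).
\end{equation}

For $u,v\ge1$ we have $\psi(uv)=u\psi(v)+u(v-1)\ln u+\psi(u)\ge u\psi(v)$. So the right side of (\ref{eq:norm}) is at least
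\[
U=\sum_i\bar p_i\psi(1+\sigma_i)\,\mathbb I(\zeta_i=\sigma_i).
\]
By (\ref{eq:psi}), the $i$th summand lies in $[0,t]$ and has mean at least
\[
\tfrac18\bar p_i\min\{1,\sigma_i\}\ln(1+\sigma_i)\ge\tfrac1{16}\bar p_i\ln(1+\sigma_i^2).
\]
Thus $\E U\ge\bar G/16\ge G/256$, and the Chernoff bound gives $\Pr\{U<G/512\}\le e^{-G/(2048t)}$.

Let $y=\min\{1/2,\sqrt G/64\}$. Since $|\bar p_i\zeta_i|\le\sqrt{\bar p_it}$ and $\bar S\le2$, Hoeffding's inequality gives $\Pr\{|S-\bar S|>y\}\le2e^{-y^2/(4t)}$. Call $\zeta$ \emph{good} if $U\ge G/512$ and $|S-\bar S|\le y$. The hypotheses imply $\min\{1,G\}/t\ge C_2B$, so
\[
\Pr\{\zeta\text{ is not good}\}\le3\exp\Big(-\frac{\min\{1,G\}}{2^{14}t}\Big)\le3\beta^4\le\frac\beta2 .
\]
For good $\zeta$ we have $1/2\le S\le5/2$ and, by (\ref{eq:tilt}), $\psi(S)\le(S-1)^2\le2y^2+x\le G/1024$. Then (\ref{eq:norm}) gives $D(Q\|P)\ge G/2560$.

\emph{Step 3: passing to independent counts.} Suppose, for a contradiction, that $\Lambda_n<G/2560$. Then some valid $r$ has $\rho(r,Q)\ge1-\beta$ for every good $\zeta$. Define three laws on count vectors:
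\[
\bP=\bigotimes_i\Poi(4np_i),\qquad
\bar\bP=\bigotimes_i\Poi(4n\bar p_i),\qquad
\bM=\bigotimes_i\E_{\zeta_i}\Poi\big(4n\bar p_i(1+\zeta_i)\big).
\]
Consider the following test. If the counts total less than $n$, accept. Otherwise list the counted events in uniformly random order and apply $r$ to the first $n$.

Under $\bP$ this test rejects with probability at most $\delta$. Given a good $\zeta$, the total count is Poisson with mean at least $2n$, and given the total, the listed events are i.i.d.\ from $Q$. So under $\bM$ the test accepts with probability at most $\beta/2+e^{-n/4}+\beta\le2\beta$. Lemma~\ref{lem:info} therefore applies to $\bP$ and $\bM$.

\emph{Step 4: bounding the divergences.} Let $\chi_i^2$ be the chi-square divergence of the $i$th factor $\bM_i$ from $\bar\bP_i$, and let $\zeta_i'$ be an independent copy of $\zeta_i$. Expanding the squared likelihood ratio gives $1+\chi_i^2=\E\exp(4n\bar p_i\zeta_i\zeta_i')$. The exponent has mean zero and absolute value at most $4nt\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
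\[
\chi_i^2\le16n^2\bar p_i^2(\E\zeta_i^2)^2\le4n^2t\min\{\bar p_i,t\}.
\]
By (\ref{eq:compare}) and the hypotheses on $t$, we get $\sum_i\chi_i^2\le4e^2\epsilon J+4\epsilon^2A\le30\epsilon J$.

Suppose that $A\ge B$. The function $\ln(d\bar\bP/d\bP)$ is affine in the counts, and the counts have the same means under $\bM$ and $\bar\bP$. Using (\ref{eq:tilt}),
\[
D(\bM\|\bP)=D(\bM\|\bar\bP)+D(\bar\bP\|\bP)\le30\epsilon J+4nx\le64\epsilon A<A/12 .
\]
Suppose instead that $A<B$. Then $\bar\bP=\bP$, and $\bM_i\ge\bP_i/2$ because $\Pr\{\zeta_i=0\}\ge1/2$. So the chi-square divergence of $\bP_i$ from $\bM_i$ is at most $2\chi_i^2$, and
\[
D(\bP\|\bM)\le2\sum_i\chi_i^2\le120\epsilon B<B/12 .
\]
Each case contradicts Lemma~\ref{lem:info}.
\end{proof}

\end{document}
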